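# Sharp Duality for Weak Quasi-Efficiency of Convex–Concave Multiobjective Fractional Problems

Claude

*Autonomous unpublished manuscript*

Weak $\alpha$-quasi-efficient solutions are studied for problems with $p$ objectives, each the ratio of a nonnegative convex function and a positive concave function on a convex set. A one-parameter family of Kuhn–Tucker conditions is shown to be necessary and sufficient. Suppose that each denominator varies by a factor of at most $\kappa>1$, and that $\alpha$ may be enlarged by a factor $\theta$. We estimate the worst-case number of Lagrangian inequalities that are needed, together with the bounds on the denominators, to certify a solution. One inequality suffices exactly when $\theta\ge\kappa$. For fixed $p$ and $\theta>1$ the number has order $\log\kappa$. For fixed $1<\theta<\kappa$ it equals $p^{(\kappa-1)/(\theta-1)+o(1)}$. For $\theta=1$ no finite number suffices, and recognizing solutions is coNP-complete for linear ratios on polytopes with the $\ell_1$ or $\ell_\infty$ norm.

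*Keywords:* Multiobjective fractional problem, weak quasi-efficient solution, Kuhn–Tucker conditions, Mond–Weir duality, discrete Hilbert transform.

*2020 Mathematics Subject Classification:* 90C46, 90C29, 90C32, 90C60.

## 1. Introduction

For weak efficiency in convex–concave fractional programming, necessary and sufficient conditions agree. Dinkelbach [2] reduced a ratio to a parametric convex function. Weir [18] and Egudo [3] obtained duality theorems for several ratios. In this theory a single multiplier vector certifies a solution.

Quasi-efficiency allows an error proportional to the distance from the point under consideration. It comes from Ekeland's principle [4] and was studied for vector problems by Loridan [13]. Golestani et al. [8] and Capătă [1] gave nonsmooth optimality conditions for it. Luu and Linh [14] treated multiobjective fractional problems with objectives $f_i/g_i$ and proposed duals of Wolfe and Mond–Weir types.

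The necessary condition in [14] contains balls of radii $\alpha_ig_i(\bar x)$. The sufficient condition and the duals contain balls of radii $\alpha_i\inf g_i$. If each denominator varies by a factor of at most $\kappa$, the two conditions differ by a factor of up to $\kappa$. The strong duality statement in [14] does not account for this difference (see Example 2.2).

This paper asks what it takes to close the gap for convex–concave ratios. We allow a dual point to carry several multiplier vectors. Let $K(p,\kappa,\theta)$ be the least number of them that always suffices to certify that a weak $\alpha$-quasi-efficient solution is weak $\theta\alpha$-quasi-efficient (Definition 4.1). The main result, Theorem 6.3, includes the formulas

$$K(1,\kappa,\theta)=\Big\lceil\frac{\log\kappa}{\log\theta}\Big\rceil,\qquad \lim_{p\to\infty}\frac{\log K(p,\kappa,\theta)}{\log p}=\frac{\kappa-1}{\theta-1}\qquad(1<\theta<\kappa).$$

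Thus any fixed loss $\theta>1$ can be achieved with a number of multipliers that is polynomial in $p$, and the exponent is known exactly. The upper bounds do not depend on the space, the feasible set or any Lipschitz constant. The lower bounds hold already for linear ratios on a simplex. We also show that, unless NP = coNP, no exact dual has feasible points of polynomial size that can be checked in polynomial time.

Several ideas are borrowed. Global optimality conditions indexed by a real parameter appear in Hiriart-Urruty [9]. We reduce the count of multipliers to the length of sequences of the kind used by James [10] to characterize reflexivity. Testing such triangular configurations against the kernel $1/(j-l)$ goes back to Kwapień and Pełczyński [11], and Forster et al. [6] studied the Euclidean analogue of our extremal problem. Our use of residues follows the spirit of Loomis [12]. The matching construction uses hashing, as in protocols for comparing integers [16]. The hardness proof adapts the construction of Pardalos and Vavasis [17] and Matsui [15].

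Section 2 fixes the setting, and Section 3 gives the exact Kuhn–Tucker conditions. Section 4 reduces finite families of multipliers to a geometric problem, which is treated in Section 5. Section 6 contains the duality theorems, and Section 7 deals with complexity.

## 2. Preliminaries

Let $X$ be a real normed space. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^p$, and $\Sigma$ denotes the unit simplex of $\mathbb R^p$. Logarithms are natural unless a base is shown. Consider the problem

$$\text{(MFP)}\qquad \min\ \phi(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to } x\in M\subset X .$$

We use the following assumptions.

**(A)** $M$ is convex, each $f_i$ is convex and nonnegative on $M$, and each $g_i$ is concave and positive on $M$.

**(B)** $g_i^*:=\inf_M g_i>0$ and $g_i\le\kappa g_i^*$ on $M$ for all $i$, where $\kappa>1$.

The set $M$ may be described by inequality, equality and set constraints. Only its convexity is used.

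Let $\alpha\in\mathbb R^p_{++}$. A point $\bar x\in M$ is a *weak $\alpha$-quasi-efficient solution* of (MFP) if no $x\in M$ satisfies

$$\phi_i(x)<\phi_i(\bar x)-\alpha_i\|x-\bar x\|\qquad(i=1,\dots,p).$$

This is the global notion of [14], with $\alpha$ prescribed.

We recall the alternative theorem of Fan, Glicksberg and Hoffman [5].

**Proposition 2.1.** *Let $\psi_1,\dots,\psi_m$ be real convex functions on a nonempty convex set $C$. If they are not simultaneously negative at any point of $C$, then $\sum_l w_l\psi_l\ge0$ on $C$ for some $w\in\mathbb R^m_+\setminus\{0\}$.*

**Example 2.2.** Let $X=\mathbb R$, $p=1$, $\alpha=1$ and $\bar x=0$, and use derivatives as convexificators.

(a) Take $M=[-\frac12,1]$, $f=1$ and $g(x)=1+x$. Then $\phi(x)\ge1-|x|$, so $\bar x$ is weak $\alpha$-quasi-efficient. At $\bar x$ the Mond–Weir constraint of [14] reads $0\in\tau(-1+[-\frac12,\frac12])$ with $\tau>0$, which is impossible. So the strong duality statement [14, Theorem 6.2] requires an enlargement of $\alpha$.

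(b) Take $M=[0,1]$, $f(x)=2-x-x^3$ and $g=1$. The function $f$ is pseudoconvex and $|f'(0)|\le\alpha$, but $\phi(1)<\phi(0)-1$. So pseudoconvexity does not make the Kuhn–Tucker condition sufficient, even for constant denominators. For this reason we work under (A).

## 3. Kuhn–Tucker necessary and sufficient conditions

Fix $\bar x\in M$, and put $\bar y=\phi(\bar x)$ and $R=\min_i\bar y_i/\alpha_i$. A triple $(r,\tau,\beta)\in[0,R]\times\Sigma\times\mathbb R_+$ is called a *radial multiplier* if

$$\sum_{i=1}^p\tau_i\big(f_i(x)-(\bar y_i-r\alpha_i)g_i(x)\big)+\beta\big(\|x-\bar x\|-r\big)\ge0\qquad(\forall x\in M).\tag{1}$$

Under (A) the left side is convex in $x$.

**Theorem 3.1.** *Assume* (A)*. The point $\bar x$ is weak $\alpha$-quasi-efficient if and only if there is a radial multiplier $(r,\tau,\beta)$ for every $r\in[0,R]$. In that case the multipliers can be chosen with*

$$\beta\le\sum_{i=1}^p\tau_i\alpha_ig_i(\bar x).\tag{2}$$

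**Proof.** Let $\bar x$ be weak $\alpha$-quasi-efficient and $0<r\le R$. The convex functions $f_i-(\bar y_i-r\alpha_i)g_i$ and $\|\cdot-\bar x\|-r$ are not simultaneously negative on $M$. Proposition 2.1 gives a nonzero pair $(\tau,\beta)\ge0$ satisfying (1). Taking $x=\bar x$ yields (2). Hence $\tau\ne0$, and we may normalize $\tau\in\Sigma$.

If $R>0$, a cluster point of these pairs as $r\downarrow0$ serves for $r=0$. If $R=0$, take $\beta=0$ and $\tau=e_i$, where $\bar y_i=0$.

Conversely, suppose that $x\in M$ violates weak $\alpha$-quasi-efficiency. Since $\phi\ge0$, the number $r=\|x-\bar x\|$ is less than $R$. For this $r$, inequality (1) fails at $x$ for every $(\tau,\beta)$. □

**Remark 3.2.** Suppose that $f_i$ and $-g_i$ are continuous and convex on $X$. For $r=0$, conditions (1) and (2) can be met if and only if some $\tau\in\Sigma$ satisfies

$$0\in\sum_{i=1}^p\tau_i\big(\partial f_i(\bar x)+\bar y_i\,\partial(-g_i)(\bar x)+\alpha_ig_i(\bar x)\mathbb B^*\big)+N(M;\bar x).$$

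Here $\mathbb B^*$ is the dual unit ball and $N$ is the normal cone. This is the necessary condition of [14], with convex subdifferentials as convexificators.

Under (B) we may replace $(f_i,g_i)$ by $\big(f_i/(\alpha_ig_i^*),\,g_i/g_i^*\big)$. Then $\alpha=\mathbf 1$, $g_i^*=1$ and $g(M)\subset[1,\kappa]^p$. Such a problem is called *normalized*.

**Lemma 3.3.** *Let $\bar x$ be a weak $\mathbf 1$-quasi-efficient solution of a normalized problem satisfying* (A)*. For every nonempty compact set $C\subset\mathbb R^p_+$ there is a radial multiplier with $\beta=\max_{b\in C}\langle\tau,b\rangle$.*

**Proof.** Choose $B\ge\kappa$ with $C\subset[0,B]^p$, and let $\Gamma$ be the set of radial multipliers with $\beta\le B$. This set is compact. Its sections over $r\in[0,R]$ are convex, and they are nonempty by Theorem 3.1. A partition of $\Gamma$ into two nonempty closed sets would therefore project to such a partition of $[0,R]$. Hence $\Gamma$ is connected.

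At $r=0$ the number $\beta$ can be increased freely, so $\Gamma$ contains a point $(0,\tau,B)$. It also contains $(R,e_i,0)$, where $\bar y_i=R$. The continuous function $\beta-\max_C\langle\tau,\cdot\rangle$ is nonnegative at the first point and nonpositive at the second. So it vanishes somewhere on $\Gamma$. □

## 4. Sufficient conditions with finitely many multipliers

Assume (A) and (B). Put $z(x)=(f(x),g(x),\|x-\bar x\|)$ and

$$Z(\alpha)=\Big\{(a,b,d)\in\mathbb R^p_+\times\prod_{i=1}^p[g_i^*,\kappa g_i^*]\times\mathbb R_+:\ a_i<(\bar y_i-\alpha_id)\,b_i\ \ (\forall i)\Big\}.$$

Then $\bar x$ is weak $\alpha$-quasi-efficient if and only if $z(M)\cap Z(\alpha)=\emptyset$.

**Definition 4.1.** A *multiplier* at $\bar x$ is a tuple $(\tau,y,\beta,\gamma)\in\mathbb R^p_+\times\mathbb R^p_+\times\mathbb R_+\times\mathbb R$ such that

$$\sum_{i=1}^p\tau_i(a_i-y_ib_i)+\beta d\ge\gamma\tag{3}$$

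for all $(a,b,d)\in z(M)$. It *excludes* the points at which (3) fails. A set of multipliers is an *$\alpha$-certificate* if every point of $Z(\alpha)$ is excluded by one of them.

For $\theta\ge1$, let $K(p,\kappa,\theta)$ be the least positive integer $k$ with the following property. For every problem with $p$ objectives satisfying (A) and (B), and every $\alpha$, each weak $\alpha$-quasi-efficient solution has a $\theta\alpha$-certificate with at most $k$ elements. If there is no such $k$, put $K(p,\kappa,\theta)=\infty$.

**Remark 4.2.** Each multiplier is a convex Lagrangian inequality. For data as in Remark 3.2, any $u\in M$ with

$$0\in\sum_{i=1}^p\tau_i\big(\partial f_i(u)+y_i\partial(-g_i)(u)\big)+\beta\,\partial\|\cdot-\bar x\|(u)+N(M;u)$$

gives one, with $\gamma$ the value of the left side of (3) at $z(u)$. The sufficient condition of [14] corresponds to the one-element certificate with $y=\bar y$, $\gamma=0$ and $\beta=\sum_i\tau_i\alpha_ig_i^*$.

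Radial multipliers are multipliers, with $y=\bar y-r\alpha$ and $\gamma=\beta r$. Nonnegative combinations of inequalities (3) again have the form (3). Normalization preserves certificates, so in proving upper bounds we consider a weak $\mathbf 1$-quasi-efficient solution of a normalized problem.

To a radial multiplier we attach the affine functions

$$U(b)=\langle\tau,b\rangle-\beta,\qquad V(b)=\theta\langle\tau,b\rangle-\beta .$$

Every $(a,b,d)\in Z(\theta\mathbf 1)$ satisfies $\theta d<R$ and

$$\sum_{i=1}^p\tau_i\big(a_i-(\bar y_i-r)b_i\big)+\beta(d-r)<rU(b)-dV(b).\tag{4}$$

In particular, the point is excluded whenever $rU(b)\le dV(b)$.

**Theorem 4.3.** *If $\theta\ge\kappa$, then $K(p,\kappa,\theta)=1$. For every $\theta>1$,*

$$K(p,\kappa,\theta)\le(1+p\log_2\kappa)\Big(1+\frac{2p\theta}{\theta-1}\Big)^p.\tag{5}$$

*If $\theta>p$, then*

$$K(p,\kappa,\theta)\le p\Big(\Big\lceil\frac{\log\kappa}{\log(\theta/p)}\Big\rceil-1\Big)+1.\tag{6}$$

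**Proof.** If $\theta\ge\kappa$, take a radial multiplier with $r=0$ and $\beta\le\kappa$. Then $V\ge0$ on $[1,\kappa]^p$, so it excludes all of $Z(\theta\mathbf 1)$.

In general, put $C_0=[1,\kappa]^p$. While $C_{j-1}\ne\emptyset$, use Lemma 3.3 to choose a radial multiplier $(r_j,\tau^j,\beta_j)$ with $\beta_j=\max_{C_{j-1}}\langle\tau^j,\cdot\rangle$. Let $b^j$ be a maximizer, and put

$$C_j=\{b\in C_{j-1}:\ \theta\langle\tau^j,b\rangle\le\beta_j\}.$$

By (4) and induction, a point of $Z(\theta\mathbf 1)$ that is not excluded by the first $j$ multipliers satisfies $\theta\langle\tau^l,b\rangle<\beta_l$ for all $l\le j$. In particular $b\in C_j$. Let $c^j_i$ be the maximum of the $i$-th coordinate on $C_{j-1}$.

To prove (6), choose at step $j$ an index $i$ that maximizes $\tau^j_ic^j_i$. Then $\beta_j\le p\,\tau_i^jc_i^j$. Hence $b_i\le(p/\theta)c_i^j$ on $C_j$, with strict inequality for points not yet excluded. Let $m=\lceil\log\kappa/\log(\theta/p)\rceil$. After $p(m-1)+1$ steps some index $i$ has been chosen $m$ times. A remaining point would then satisfy $b_i<\kappa(p/\theta)^m\le1$, which is impossible.

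To prove (5), note that the vector $(\lfloor\log_2c^j_i\rfloor)_i$ is nonincreasing in $j$. So it takes at most $1+p\log_2\kappa$ values. Consider the steps at which it has one given value. Rescale the coordinates so that $c^j\in[\frac12,1]^p$ at these steps, and rescale $(\tau^j,\beta_j)$ accordingly, keeping $\tau^j\in\Sigma$. Then $\beta_j\ge\max_i\tau_i^jc_i^j\ge1/(2p)$. For two such steps $j<l$,

$$\|b^j-b^l\|_\infty\ge\langle\tau^j,b^j-b^l\rangle\ge\Big(1-\frac1\theta\Big)\beta_j\ge\frac{\theta-1}{2p\theta}.$$

The cube $[0,1]^p$ contains at most $(1+2p\theta/(\theta-1))^p$ points with this separation. This proves (5). □

The bound (5) is exponential in $p$. The true growth is governed by the following quantity.

**Definition 4.4.** Let $\theta>1$. Points $b^1,\dots,b^n\in[1,\kappa]^p$ form a *$\theta$-ladder* if for each $j<n$ there is $\tau^j\in\Sigma$ with

$$\langle\tau^j,b^l\rangle>\theta\langle\tau^j,b^{l'}\rangle\qquad\text{whenever } l\le j<l'.$$

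The supremum of the lengths $n$ of $\theta$-ladders is denoted by $J(p,\kappa,\theta)$.

**Theorem 4.5.** *For $\theta>1$ we have $K(p,\kappa,\theta)\ge J(p,\kappa,\theta)$. This bound holds already for affine $f_i,g_i$ on a simplex with the $\ell_1$ norm, even if all affine inequalities valid on $z(M)$ are admitted as multipliers.*

**Proof.** Let $b^1,\dots,b^n$ be a $\theta$-ladder with $n\ge2$. We can rescale the vectors $\tau^j$ and choose $\theta<\theta'<\theta''$ so that

$$\langle\tau^j,b^l\rangle\ge1\quad(l\le j),\qquad\langle\tau^j,b^l\rangle\le1/\theta''\quad(l>j).$$

Let $S=\max_{j,l}\langle\tau^j,b^l\rangle$. Fix $\eta\in(0,1/n)$ so small that

$$\theta'(S\eta+1/\theta'')\le(1-\eta)(1-n\eta).\tag{7}$$

Put $d_l=\eta^{-3l}$ and $Y=\theta'd_n$, and define the following points of $\mathbb R^{2p+1}$:

$$P_l=\big((Y-\theta'd_l)b^l,\ b^l,\ d_l\big),\qquad Q_{lj}=(1-\eta)P_l+\eta P_j\quad(l<j),$$

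$$Q_0=(Yb^1,b^1,0),\qquad Q_-=(Y\mathbf 1,\mathbf 1,Y/\eta),\qquad Q_+=(\kappa Y\mathbf 1,\kappa\mathbf 1,Y/\eta).$$

Let $X$ be the $\ell_1$ space with one unit vector $e_Q$ for each $Q\in\{Q_{lj},Q_-,Q_+\}$. Let $M$ be the simplex with vertices $\bar x=0$ and $d(Q)e_Q$, where $d(Q)$ is the last coordinate of $Q$. The norm is linear on $M$. So there are affine maps $f,g$ for which $z$ is affine on $M$, $z(0)=Q_0$ and $z(d(Q)e_Q)=Q$. Assumptions (A) and (B) hold with $g_i^*=1$, and $\bar y=Y\mathbf 1$.

Every $P_l$ belongs to $Z(\theta\mathbf 1)$. An affine inequality valid at $Q_{lj}$ cannot exclude both $P_l$ and $P_j$. Hence a $\theta\mathbf 1$-certificate has at least $n$ elements.

It remains to show that $\bar x$ is weak $\mathbf 1$-quasi-efficient. Let $(a,b,d)$ be a convex combination of $Q_0$, $Q_\pm$ and the $Q_{lj}$. If $Q_\pm$ have total weight at least $\eta$, then $d\ge Y$, and the point is not in $Z(\mathbf 1)$. Suppose that this weight is less than $\eta$.

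Let $w_l$ be the total weight of the points $Q_{lj}$ with $j>l$, and let $\pi_l$ be the resulting weight of $P_l$. Let $m$ be the largest index with $w_m\ge\eta$, or $m=1$ if there is none. The points $Q_0$ and $Q_{lj}$ with $l\le m$ have total weight at least $1-n\eta$. Therefore

$$\langle\tau^m,b\rangle\ge(1-\eta)(1-n\eta).\tag{8}$$

Moreover, $d\ge w_m\eta\,d_{m+1}=w_md_m/\eta^2$. This implies

$$\sum_{l\le m}\pi_ld_l\le\eta d .$$

Indeed, if $w_m\ge\eta$, the sum is at most $d_m$. Otherwise $m=1$, and the sum is at most $w_1d_1$. Using (7) and (8), we obtain

$$\langle\tau^m,Yb-a\rangle=\theta'\sum_l\pi_ld_l\langle\tau^m,b^l\rangle\le\theta'(S\eta+1/\theta'')\,d\le d\,\langle\tau^m,b\rangle .$$

Hence $a_i\ge(Y-d)b_i$ for some $i$, and $(a,b,d)\notin Z(\mathbf 1)$. □

Ladders are essentially the only obstruction.

**Theorem 4.6.** *Let $1<\theta'<\theta$. There is a constant $C$, depending only on $\kappa,\theta,\theta'$, such that $K(p,\kappa,\theta)\le C\,J(p,\kappa,\theta')$ for all $p$.*

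**Proof.** Put $\sigma=(\theta-\theta')/3$, $\Lambda=\theta\kappa/\sigma$ and $\mu=1+(\theta-1)/\kappa$.

*Step 1: a finite family.* For $c\in[1,\kappa]^p$, Lemma 3.3 gives a radial multiplier with $\beta=\frac{1+\theta}2\langle\tau,c\rangle$. Since $(\theta-1)/2>\sigma$, it satisfies $U<-\sigma$ and $V>\sigma$ near $c$. By compactness there are radial multipliers $(r_l,\tau^l,\beta_l)$ with $r_1\le\dots\le r_n$ such that

$$\text{for each } b\in[1,\kappa]^p\text{ there is } l \text{ with } U_l(b)<-\sigma\text{ and }V_l(b)>\sigma.\tag{9}$$

They satisfy $U_l\le\kappa$ and $V_l\ge-\theta\kappa$ on $[1,\kappa]^p$. Put $r_0=0$ and $r_{n+1}=\infty$.

*Step 2: a partition into few blocks.* For $0\le j<j'\le n+1$ define

$$S(j,j')=\{b\in[1,\kappa]^p:\ V_l(b)\le\sigma\ \ (1\le l\le j),\quad U_l(b)\ge-\sigma\ \ (j'\le l\le n)\}.$$

By (9), $S(j,j+1)=\emptyset$. Starting from $j_0=0$, let $j_s$ be the largest index with $S(j_{s-1},j_s)=\emptyset$. The process stops at some $j_T=n+1$. For $1\le s<T$ choose $b^s\in S(j_{s-1},j_s+1)$.

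Let $1\le t<s<t'<T$ and $l=j_s$. Then $U_l(b^t)\ge-\sigma$ and $V_l(b^{t'})\le\sigma$. Since $\langle\tau^l,b^{t'}\rangle\ge1$, this gives

$$\langle\tau^l,b^t\rangle\ge\theta\langle\tau^l,b^{t'}\rangle-2\sigma>\theta'\langle\tau^l,b^{t'}\rangle .$$

Thus $b^1,b^3,b^5,\dots$ is a $\theta'$-ladder, and $T\le2J(p,\kappa,\theta')+1$.

*Step 3: distances well inside a block.* Let $(j,j')=(j_{s-1},j_s)$ with $r_{j'}>0$. Since $S(j,j')=\emptyset$, Proposition 2.1 gives weights $w_l\ge0$, not all zero, such that

$$\sum_{l\le j}w_l\big(V_l(b)-\sigma\big)+\sum_{l\ge j'}w_l\big(-U_l(b)-\sigma\big)\ge0\qquad(\forall b\in[1,\kappa]^p).\tag{10}$$

Form one multiplier by adding the radial inequalities with $l\le j$, using the weights $w_l$. Form another by adding those with $l\ge j'$, using the weights $w_l/r_l$.

Suppose that $(a,b,d)\in Z(\theta\mathbf 1)$ is excluded by neither, and that $d>0$ and $\Lambda r_j\le d\le r_{j'}/\Lambda$. By (4),

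$$\sum_{l\le j}w_lV_l(b)\le\sum_{l\le j}w_l\frac{r_l}dU_l(b)\le\sigma\sum_{l\le j}w_l,$$

$$\sum_{l\ge j'}w_lU_l(b)\ge\sum_{l\ge j'}w_l\frac d{r_l}V_l(b)\ge-\sigma\sum_{l\ge j'}w_l .$$

In each line the first inequality is strict unless all weights in that line vanish. This contradicts (10). So two multipliers exclude all points with such $d$.

*Step 4: the remaining distances.* A radial multiplier with $r=0$ excludes the points with $d=0$. Every other distance not covered in Step 3 lies in an interval $[r_{j_s}/\Lambda,\ \Lambda r_{j_s}]$ with $1\le s<T$ and $r_{j_s}>0$.

For $0<r\le R$, take a radial multiplier with $\beta\le\kappa$, so that $|U|\le\kappa$ on $[1,\kappa]^p$. If $r\le d\le\mu r$, then

$$rU(b)-dV(b)=(r-d)U(b)-(\theta-1)d\langle\tau,b\rangle\le(\theta-1)(r-d)\le0 .$$

Hence this multiplier excludes all points with $d\in[r,\mu r]$. Since $d<R$ on $Z(\theta\mathbf 1)$, each of the above intervals needs at most $1+2\log\Lambda/\log\mu$ multipliers.

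In total we have used at most $1+T(3+2\log\Lambda/\log\mu)$ multipliers. The bound on $T$ in Step 2 finishes the proof. □

## 5. The length of ladders

Throughout this section $1<\theta<\kappa$ and $E=(\kappa-1)/(\theta-1)$, so that $E>1$.

**Theorem 5.1.** *For every $\delta\in(0,\frac12)$,*

$$J(p,\kappa,\theta)\le4\big(201\,p/\delta^2\big)^{E/(1-2\delta)}.$$

**Proof.** Let $b^1,\dots,b^n$ be a $\theta$-ladder with $n\ge4$. Put

$$c^l=\delta\mathbf 1+\frac{1-2\delta}{\kappa-1}(b^l-\mathbf 1)\in[\delta,1-\delta]^p,\qquad \gamma=\frac{1-2\delta}E .$$

Since $\langle\tau^j,b^{l'}\rangle\ge1$, the ladder inequalities give

$$\langle\tau^j,c^l-c^{l'}\rangle\ge\gamma\qquad(l\le j<l').\tag{11}$$

Consider the discrete Hilbert transform $H^j=\sum_{l\ne j}c^l/(j-l)\in\mathbb R^p$. Let $m=\lfloor n/4\rfloor$, and call $j$ *central* if $m<j\le n-m$. There are at least $n/2$ central indices, and each satisfies $n-j\le5m$. For such $j$, pair the terms $l=j\pm h$ with $h\le m$ and use (11). This gives

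$$\max_iH_i^j\ge\langle\tau^j,H^j\rangle\ge\sum_{h=1}^m\frac\gamma h-\sum_{h=m+1}^{5m}\frac1h\ge\gamma\log\frac n4-\log5 .\tag{12}$$

We now show that a single coordinate of $H^j$ is rarely large. Fix $i$. The rational function $\prod_{l=1}^n\big(1+c_i^l/(\zeta-l)\big)$ has at $\zeta=j$ the residue

$$T_{ij}=c_i^j\prod_{l\ne j}\Big(1+\frac{c_i^l}{j-l}\Big)>0 .$$

Its expansion at infinity is $1+\zeta^{-1}\sum_lc_i^l+O(\zeta^{-2})$. Hence

$$\sum_{j=1}^nT_{ij}=\sum_{l=1}^nc_i^l\le n.\tag{13}$$

Let $j$ be central. In $T_{ij}$, the factors $c_i^j$ and $1-c_i^{j+1}$ are at least $\delta$, and the factor $1+c_i^{j-1}$ is at least $1$. For the other factors we use $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, together with $\sum_{|h|\ge2}h^{-2}<2$. The terms $l=j\pm1$ contribute at most $1$ to $H_i^j$. Therefore

$$T_{ij}\ge\delta^2\exp(H_i^j-3).$$

Sum this over all $i$ and all central $j$. By (12) and (13),

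$$pn\ge\frac n2\cdot\frac{\delta^2}{5e^3}\Big(\frac n4\Big)^\gamma .$$

Since $10e^3<201$, the assertion follows. □

**Theorem 5.2.** *We have*

$$J(p,\kappa,\theta)\ge p\Big(\Big\lceil\frac{\log\kappa}{\log\theta}\Big\rceil-1\Big)+1\qquad\text{and}\qquad\liminf_{p\to\infty}\frac{\log J(p,\kappa,\theta)}{\log p}\ge E .$$

**Proof.** For the first inequality let $m=\lceil\log\kappa/\log\theta\rceil-1$, so that $\kappa^{1/m}>\theta$. Start from $\kappa\mathbf 1$ and divide one coordinate at a time by $\kappa^{1/m}$, until $\mathbf 1$ is reached. The $pm+1$ points obtained form a $\theta$-ladder, with $\tau^j$ the unit vector of the coordinate changed at step $j$.

For the second inequality, fix integers $1\le w\le m$ with $m/w<E$. Choose $\delta>0$ such that

$$1+(\kappa-1)\frac wm>\theta\big(1+(\kappa-1)\delta\big).\tag{14}$$

For an integer $q\ge2$, let $\Omega$ be a set with $\lceil4\delta^{-2}\log q\rceil$ elements. There are maps

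$$\chi_\omega:\{1,\dots,q\}\to\{1,\dots,\lceil2/\delta\rceil\}\qquad(\omega\in\Omega)$$

such that any two distinct letters have the same image for at most a fraction $\delta$ of the indices $\omega$. Indeed, choose the maps independently and uniformly at random. By Hoeffding's inequality, a given pair of letters fails with probability at most $\exp(-|\Omega|\delta^2/2)\le q^{-2}$, and there are fewer than $q^2$ pairs.

Order the words $\xi\in\{1,\dots,q\}^m$ lexicographically. Let $I\subset\{1,\dots,m\}$ have $w$ elements, and let $\omega\in\Omega$. The *sketch* $s_{I,\omega}(\xi)$ is the word with letters $\xi_h$ for $h\in I$ and $\chi_\omega(\xi_h)$ for $h\notin I$. We use one coordinate for each triple $(I,\omega,s)$, where $s$ is a possible sketch. For fixed $m$ and $\delta$ there are $O(q^w\log q)$ coordinates.

Define the point $b^\xi$ as follows. Its coordinate $(I,\omega,s)$ equals $\kappa$ if $s_{I,\omega}(\xi)\ne s$ and the first position $h$ at which they differ satisfies $h\in I$ and $\xi_h<s_h$. Otherwise the coordinate equals $1$.

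For a word $\zeta$, let $\tau^\zeta$ be the uniform distribution on the triples $(I,\omega,s_{I,\omega}(\zeta))$. Then $\langle\tau^\zeta,b^\zeta\rangle=1$. Let $\xi\ne\zeta$, and let $h$ be the first position at which these two words differ.

- If $\xi<\zeta$, the coordinate $(I,\omega,s_{I,\omega}(\zeta))$ of $b^\xi$ equals $\kappa$ whenever $h\in I$. So $\langle\tau^\zeta,b^\xi\rangle\ge1+(\kappa-1)w/m$.
- If $\xi>\zeta$, this coordinate equals $1$ unless $\chi_\omega(\xi_h)=\chi_\omega(\zeta_h)$. So $\langle\tau^\zeta,b^\xi\rangle\le1+(\kappa-1)\delta$.

By (14), the points $b^\xi$ form a $\theta$-ladder of length $q^m$. Adding unused coordinates preserves ladders. For given $p$ we may therefore take $q=p^{1/w-o(1)}$, which yields $J(p,\kappa,\theta)\ge p^{m/w-o(1)}$. Finally, $m/w$ can be chosen arbitrarily close to $E$. □

## 6. Duality

Assume (A) and (B). For $k\in\{1,2,\dots,\infty\}$ we introduce the following dual problem of Mond–Weir type:

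$$(\mathrm D_{k,\alpha})\qquad\begin{cases}\max\ \phi(u),\quad\text{subject to}\\ u\in M,\quad \mathcal C\text{ is an $\alpha$-certificate at $u$ with at most $k$ elements.}\end{cases}$$

For $k=\infty$ the size of $\mathcal C$ is unrestricted.

**Theorem 6.1.** (Weak duality) *If $x$ is feasible for* (MFP) *and $(u,\mathcal C)$ is feasible for $(\mathrm D_{k,\alpha})$, then*

$$\phi(x)+\alpha\|x-u\|\not<\phi(u).$$

*In particular, $u$ is a weak $\alpha$-quasi-efficient solution of* (MFP)*.*

**Proof.** The point $(f(x),g(x),\|x-u\|)$ satisfies all the inequalities of $\mathcal C$. So it does not belong to the set $Z(\alpha)$ formed at $u$. □

**Theorem 6.2.** (Strong duality) *Let $\bar x$ be a weak $\alpha$-quasi-efficient solution of* (MFP)*, let $\theta\ge1$, and let $k\ge K(p,\kappa,\theta)$. Then $(\bar x,\mathcal C)$ is feasible for $(\mathrm D_{k,\theta\alpha})$ for some $\mathcal C$, and no feasible pair $(u,\mathcal C')$ satisfies $\phi(u)>\phi(\bar x)+\theta\alpha\|u-\bar x\|$. If $k<K(p,\kappa,\theta)$, the feasibility assertion fails for some problem satisfying* (A) *and* (B)*.*

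**Proof.** For finite $k$, the assertions on feasibility restate Definition 4.1. For $k=\infty$, take all radial multipliers. A point $(a,b,d)\in Z(\alpha)$ is excluded by one with $r=d$, which exists by Theorem 3.1, and $Z(\theta\alpha)\subset Z(\alpha)$. The remaining assertion is Theorem 6.1 with $x=\bar x$. □

The next theorem, which is the main result, evaluates this threshold.

**Theorem 6.3.** (Number of multipliers) *Let $\kappa>1$.*

(i) *$K(p,\kappa,\theta)=1$ for $\theta\ge\kappa$, and $K(p,\kappa,\theta)\ge p+1$ for $\theta<\kappa$. Moreover, $K(p,\kappa,1)=\infty$.*

(ii) *For $\theta>1$,*

$$K(p,\kappa,\theta)\ge p\Big(\Big\lceil\frac{\log\kappa}{\log\theta}\Big\rceil-1\Big)+1,$$

*with equality if $p=1$. For fixed $p$ and $\theta>1$, the number $K(p,\kappa,\theta)$ has exact order $\log\kappa$ as $\kappa\to\infty$.*

(iii) *For fixed $1<\theta<\kappa$,*

$$K(p,\kappa,\theta)=p^{\frac{\kappa-1}{\theta-1}+o(1)}\qquad(p\to\infty).$$

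*All lower bounds hold already for ratios of affine functions on a simplex.*

**Proof.** The inequality in (ii) is trivial for $\theta\ge\kappa$. For $\theta<\kappa$ it follows from Theorems 4.5 and 5.2. Equality for $p=1$ follows from (6), and the order in $\kappa$ follows from (5).

Assertion (i) follows from Theorem 4.3 and (ii), because $K$ is nonincreasing in $\theta$.

The lower bound in (iii) follows from Theorems 4.5 and 5.2. For $1<\theta'<\theta$ and $0<\delta<\frac12$, Theorems 4.6 and 5.1 give

$$\limsup_{p\to\infty}\frac{\log K(p,\kappa,\theta)}{\log p}\le\frac{\kappa-1}{(\theta'-1)(1-2\delta)} .$$

Letting $\theta'\uparrow\theta$ and $\delta\downarrow0$ proves (iii). □

## 7. Complexity of exact conditions

Theorem 6.3 concerns duals built from affine inequalities in $(f,g,\|\cdot-\bar x\|)$. The next result applies to duals of any form.

**Theorem 7.1.** *Consider* (MFP) *under* (A)*, with rational affine $f_i,g_i$, a rational polytope $M$ given by inequalities, and rational $\bar x,\alpha$. Deciding whether $\bar x$ is weak $\alpha$-quasi-efficient is coNP-hard for every $\ell_q$ norm, $1\le q\le\infty$. This holds even if $p=1$,* (B) *is satisfied with any fixed $\kappa>1$, and $\bar x$ is known to be locally weak $\alpha$-quasi-efficient. For $q\in\{1,\infty\}$ the problem is coNP-complete.*

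**Proof.** We reduce from the NP-complete exact cover problem [7]. Given a $0$–$1$ matrix $A$ with $n$ columns, it asks whether $A\zeta=\mathbf 1$ has a solution $\zeta\in\{0,1\}^n$.

Let $P$ be the nonempty polytope of all $v=(\zeta,(s_{ij})_{i<j},\xi)$ with entries in $[0,1]$ such that

$$s_{ij}\ge\zeta_i+\zeta_j-1,\qquad\|A\zeta-\mathbf 1\|_\infty\le\xi .$$

Put $w_i=9^{-i}$, $\eta=81^{-n}/8$ and

$$t=\sum_iw_i\zeta_i,\qquad D=1+t\in[1,\tfrac98],\qquad W=1+2t+\sum_iw_i^2\zeta_i+2\sum_{i<j}w_iw_js_{ij}+\xi .$$

Let $m_i=\min\{\zeta_i,1-\zeta_i\}$. On $P$ we have $\zeta_i\zeta_j-s_{ij}\le m_i$ and $\zeta_i(1-\zeta_i)\ge m_i/2$. Also $\sum_{j>i}w_j\le w_i/8$. Hence

$$W-D^2=\sum_iw_i^2\zeta_i(1-\zeta_i)-2\sum_{i<j}w_iw_j(\zeta_i\zeta_j-s_{ij})+\xi\ge2\eta\Big(\sum_im_i+\xi\Big).$$

An exact cover, with $s_{ij}=\zeta_i\zeta_j$ and $\xi=0$, gives $W=D^2$. If there is no exact cover, rounding $\zeta$ shows that $\sum_im_i+\xi\ge1$. In that case $W-D^2\ge2\eta$ on $P$.

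Choose a rational $c\in(0,\frac12]$ with $\kappa(1-9c/8)\ge1$. Let $\nu$ be the number of entries of $v$, and put $\delta=c\eta/(\nu+1)$. Define

$$M=\{x=\lambda\,(D(v),\delta,\delta v):\ 0\le\lambda\le1,\ v\in P\},\qquad\bar x=0,\qquad\alpha=1 .$$

Homogenizing the inequalities of $P$ gives a description of $M$ of polynomial size. The functions

$$g(x)=1-c\lambda D,\qquad f_0(x)=\lambda(-D+cW-2c\eta),\qquad f=f_0+3g$$

are affine in $x$. On $M$ we have $f_0\ge-9/8$ and $g\ge7/16$, so $f\ge0$. Thus (A) and (B) hold.

A point $x$ violates weak $\alpha$-quasi-efficiency exactly when $f_0(x)+g(x)\|x\|<0$. Every $\ell_q$ norm satisfies $\lambda D\le\|x\|\le\lambda(D+c\eta)$ on $M$. Therefore

$$c\lambda(W-\lambda D^2-2\eta)\le f_0(x)+g(x)\|x\|\le c\lambda(W-\lambda D^2-\eta).$$

The left side is nonnegative for $\lambda\le\frac12$, so $\bar x$ is always a local solution. If there is no exact cover, the left side is nonnegative on all of $M$. An exact cover with $\lambda=1$ makes the right side negative. This proves hardness.

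Now let $q\in\{1,\infty\}$, and suppose that $\bar x$ is not weak $\alpha$-quasi-efficient. Consider the linear program

$$\max\{s:\ x\in M,\ \|x-\bar x\|\le r,\ f_i(x)-(\bar y_i-r\alpha_i)g_i(x)+s\le0\ \ (\forall i)\},$$

with the usual auxiliary variables if $q=1$. Its value is positive for all $r$ in some interval. Take a transcendental $r_0$ in this interval and an optimal basis at $r_0$.

We require the basis to be nonsingular, and its basic solution to be feasible with $s>0$. By Cramer's rule, these are sign conditions on polynomially many polynomials in $r$, each of polynomial size. They persist on the open interval around $r_0$ on which the nonzero ones among these polynomials have no root. By the standard root separation bounds, this interval contains a rational number of polynomial size. The corresponding basic solution is a violating point of polynomial size. So the problem is in coNP. □

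Consequently, unless NP = coNP, weak $\alpha$-quasi-efficiency cannot be characterized by dual objects of polynomial size that can be verified in polynomial time.

**Remark 7.2.** Information beyond Definition 4.1 can reduce the number of multipliers. Suppose that the normalized denominators are $L$-Lipschitz, let $\theta>1$, and put $\rho=(\theta-1)/L$. Take radial multipliers satisfying (2) for $r=0$ and for the radii $\theta^j\rho\le R$, $j\ge0$. Their existence already implies weak $\theta\mathbf 1$-quasi-efficiency.

Indeed, suppose that $z(x)\in Z(\theta\mathbf 1)$, and put $d=\|x-\bar x\|$. If $d\le\rho$, then $g(\bar x)\le\theta g(x)$, and (4) contradicts (1) for $r=0$. If $d>\rho$, then (1) fails for a chosen radius $r\in[d,\theta d]$.

So the examples behind Theorem 6.3 must involve many length scales. For linear data and $q\in\{1,\infty\}$, the number of these tests is polynomial in the input size and $1/(\theta-1)$, and each is a linear program. Thus the hardness in Theorem 7.1 concerns the exact problem only.

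## 8. Conclusions

For ratios of nonnegative convex functions and positive concave functions, weak quasi-efficiency is characterized by a one-parameter family of Kuhn–Tucker conditions. The classical condition is its member at $r=0$. In the worst case a dual with one multiplier loses the factor $\kappa$, and $p$ multipliers do no better. Within the certificates of Definition 4.1, a fixed loss $\theta\in(1,\kappa)$ requires $p^{(\kappa-1)/(\theta-1)+o(1)}$ multipliers, and this many suffice. For fixed $p\ge2$, the rate at which $K(p,\kappa,\theta)$ grows as $\theta\downarrow1$ is not determined here.
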